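# A Short Proof of the Error Bound for Q-Learning with State-Action Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the guarantee of Goetschalckx, Ramon, Blockeel and Bruynooghe for aggregations built from expert knowledge: $Q$-learning on an $\epsilon$-bounded aggregation estimates the optimal $Q$-values to within $2\epsilon/(1-\gamma)$. The proof rests on one deterministic lemma, which compares the learner with a fixed reference function. One choice of reference gives the error bound, under any sufficiently exploring behaviour. A second choice gives convergence under a fixed learning policy. The original theorem can also be read as a bound on the return lost by the greedy policy. We show that this reading is false, and that the best possible bound on that loss is $4\epsilon/(1-\gamma)^2$.

**Keywords:** Reinforcement Learning, State-Action Aggregation

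## 1 Introduction

Tabular $Q$-learning keeps one number for each state-action pair, which large problems cannot afford. Aggregation lets similar pairs share a number, at the price of an error in the learned values.

Goetschalckx et al. [5] control this error with expert knowledge. They build an aggregation in which the optimal value of every pair is within $\epsilon$ of that of its center. Their main result is that the learned values then have error at most

$$D=\frac{2\epsilon}{1-\gamma}.$$

Their argument first establishes convergence, using a batch version of the algorithm and the theory of [7, 14]. It then bounds the error of the limit with two interleaved sequences of functions.

We bound the error of the iterates directly. If $L$ is the limit superior of that error, a single change of variable gives

$$L\le\gamma L+2\epsilon .$$

This needs no limit point, stationary distribution or stochastic approximation theorem. Convergence follows from the same inequality, with the error measured from the claimed limit and with $0$ in place of $\epsilon$.

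The statement needs one clarification. Theorem 3 of [5] attributes an "error" of at most $D$ to the greedy policy. Section 3.3 of [5] uses this as a bound on the estimated values, and we prove that assertion in full. The proof in [5] also asserts the bound for the policy's actual return. That assertion is false for every discount factor, and we prove a sharp replacement.

Section 2 fixes notation and reviews earlier proofs. Section 3 contains our proof. Section 4 gives two examples that mark the limits of the result, and Section 5 concludes.

## 2 Background and Related Work

### 2.1 Background

Let $\langle S,A,R,T,\gamma\rangle$ be a Markov decision process (MDP) with $S$ and $A$ finite or countable, $R$ bounded and $0\le\gamma<1$. The pair $z=(s,a)$ leads to state $s'$ with probability $T(z,s')$, and the reward is then $R(s')$. All norms are supremum norms, and $\max$ means $\sup$ if $A$ is infinite.

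For a bounded function $F$ on pairs, write

$$V_F(s)=\max_a F(s,a),\qquad HF(z)=\sum_{s'}T(z,s')\,[R(s')+\gamma V_F(s')].$$

We will repeatedly use

$$|V_F(s_1)-V_G(s_2)|\le\max_a|F(s_1,a)-G(s_2,a)|. \tag{1}$$

In particular, $H$ is a $\gamma$-contraction. Its fixed point is the optimal quality function $Q^*$. We write $V^*=V_{Q^*}$, and $V^\pi$ for the expected discounted return of a policy $\pi$.

Besides Banach's fixed point theorem, we use the following textbook facts.

**(M)** If $(d_t)$ are bounded martingale differences, then $\sum_t d_t$ converges almost surely on the event that their conditional variances have a finite sum [20, Chapter 12].

**(C)** Let a finite Markov chain with matrix $P$ have a unique stationary distribution $\mu$. If $\mu(c)>0$, its successive visits to the set $c$ form a Markov chain with unique stationary distribution $\mu(\cdot\mid c)$. If the chain is aperiodic on its recurrent class, the rows of $P^k$ converge to $\mu$ geometrically fast.

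The error bound does not use (C).

### 2.2 Related Work

The distance from $Q^*$ to the *fixed point* of an aggregated Bellman equation is well understood. Tsitsiklis and Van Roy [18] proved the corresponding bound for state values, and [1, 10] give variants. That step has a two-line proof, which we recall and do not claim to shorten. The difficult step is to show that the *learner* attains the bound.

The usual route invokes a general stochastic approximation theorem [7, 16, 17]. The elementary treatment of the tabular case in [13] also imports a result from that theory. Majeed and Hutter [12] treat exact aggregation ($\epsilon=0$) without ergodicity. Lin et al. [11] obtain finite-time bounds for aggregation with particular step sizes.

The closest work, and the simplest self-contained proof we know that covers aggregation, is that of Kara and Yüksel [8, Theorem 2.1]. They allow general ergodic inputs and use reciprocal visit counts as step sizes. Their proof splits the error into three processes, introduces a second contraction constant, shows that a small ball is absorbing, and reaches that ball through a sequence of shrinking bounds. Lemma 1 below replaces these steps by one auxiliary sequence per cell and one limit superior. It also makes a separate fixed-point estimate unnecessary.

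Our contribution is this arrangement of the proof. The individual devices are known:

- Comparing the learner's target with a target frozen at a reference function is central to Szepesvári and Littman [16], and also appears in [8].
- Adding the tail of a noise series to the iterate is the perturbed-state method [9]. Small tails are also used in the tabular proof in [2].
- Taking a limit superior in a contraction inequality is standard in approximate dynamic programming [3].
- Theorem 1 uses the induction applied to bisimulation metrics in [4].
- Lemma 2 is a weighted form of Gordin's martingale decomposition [6].
- The return estimate in Theorem 3 is due to Singh and Yee [15].

Losses of order $(1-\gamma)^{-2}$ are known for aggregated value iteration [18, 19]. Our first example adapts that mechanism to the more restrictive hypotheses of [5], with weights produced by an actual learning policy.

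## 3 Theory and Algorithm

We first turn the expert's knowledge into a bound on differences of optimal values. We then prove the comparison lemma and derive the main theorem from it. Finally we consider the online algorithm of [5].

### 3.1 The Domain Knowledge

As in [5], the expert supplies a partially ordered set $\Theta$, a difference $\theta(z_1,z_2)\in\Theta$ between pairs, and nondecreasing maps $\Delta R:\Theta\to[0,\infty]$ and $\beta:\Theta\to\Theta$. For independent successors $s_1',s_2'$ of any two pairs $z_1,z_2$, these satisfy

$$\mathbb E\,|R(s_1')-R(s_2')|\le\Delta R(\theta(z_1,z_2)), \tag{2}$$

$$\theta\big((s_1',a),(s_2',a)\big)\le\beta(\theta(z_1,z_2))\quad\text{for all }a,\text{ almost surely}. \tag{3}$$

Put $B(d)=\sum_{i\ge0}\gamma^i\Delta R(\beta^i(d))$. This function is nondecreasing, and $B(d)=\Delta R(d)+\gamma B(\beta(d))$.

**Theorem 1.** *For all pairs, $|Q^*(z_1)-Q^*(z_2)|\le B(\theta(z_1,z_2))$.*

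*Proof.* The zero function satisfies these inequalities. If $F$ satisfies them and $d=\theta(z_1,z_2)$, then (1)–(3) give

$$|HF(z_1)-HF(z_2)|\le\Delta R(d)+\gamma\,\mathbb E\max_a|F(s_1',a)-F(s_2',a)|\le\Delta R(d)+\gamma B(\beta(d))=B(d).$$

So every $H^n0$ satisfies them, and so does the limit $Q^*$. $\square$

Unlike the proof in [5], this does not require an optimal action sequence fixed in advance, which a stochastic MDP need not have.

### 3.2 Learning with the Aggregation

**Definition 1** (following [5]). *An $\epsilon$-bounded aggregation is a partition of $S\times A$ into finitely many cells $c$, each with a center $z_c\in S\times A$ such that $B(\theta(z,z_c))\le\epsilon$ for all $z\in c$.*

From here on we use only its consequence under Theorem 1:

$$|Q^*(z)-Q^*(z_c)|\le\epsilon\qquad(z\in c). \tag{4}$$

The learner keeps a function $Q_t$ with one value $Q_t(c)$ on each cell, starting from an arbitrary $Q_1$. At time $t$, a pair $z_t$ and a step size $\alpha_t\in[0,1]$ are selected, possibly using the whole history. A successor $s_t'$ is then drawn from $T(z_t,\cdot)$. With $\alpha_t^c=\alpha_t\mathbf 1\{z_t\in c\}$, the update is

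$$Q_{t+1}(c)=(1-\alpha_t^c)\,Q_t(c)+\alpha_t^c\,[R(s_t')+\gamma V_{Q_t}(s_t')]. \tag{5}$$

We make the usual assumption that, almost surely,

$$\sum_t\alpha_t^c=\infty\quad\text{and}\quad\sum_t(\alpha_t^c)^2<\infty\qquad\text{for every cell }c. \tag{6}$$

The central lemma concerns a single run and involves no probability.

**Lemma 1 (Comparison).** *Let $F$ be a function on pairs that is within $\delta$ of a constant $f_c$ on each cell $c$, and put*

$$\xi_t=R(s_t')+\gamma V_F(s_t')-F(z_t).$$

*On any run for which $\sum_t\alpha_t^c=\infty$ and $\sum_t\alpha_t^c\xi_t$ converges for every $c$,*

$$L:=\limsup_t\|Q_t-F\|\le\frac{2\delta}{1-\gamma}.$$

*Proof.* By induction, (5) gives $\|Q_t\|\le\max\{\|Q_1\|,\|R\|/(1-\gamma)\}$, so $L$ is finite. Fix $c$ and set

$$r_t=\sum_{k\ge t}\alpha_k^c\xi_k,\qquad u_t=Q_t(c)-f_c+r_t .$$

Then $r_t\to0$. Adding $r_{t+1}=r_t-\alpha_t^c\xi_t$ to (5) cancels the reward:

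$$u_{t+1}=(1-\alpha_t^c)\,u_t+\alpha_t^c\,\big[\gamma(V_{Q_t}-V_F)(s_t')+(F(z_t)-f_c)+r_t\big]. \tag{7}$$

Take any $K>\gamma L+\delta$. For all large $t$, either $\alpha_t^c=0$ or, by (1), the bracket has absolute value at most $K$. Hence

$$|u_{t+1}|-K\le(1-\alpha_t^c)\,(|u_t|-K).$$

Since $\sum_t\alpha_t^c=\infty$, iterating gives $\limsup|u_t|\le K$. Thus $\limsup|Q_t(c)-f_c|\le\gamma L+\delta$ for each of the finitely many cells. As $F$ is within $\delta$ of $f_c$ on $c$, we obtain $L\le\gamma L+2\delta$. $\square$

Lemma 1 and (M) suffice for the error bound. The remaining preparations serve only to identify the limit under a fixed learning policy.

**Definition 2 (Stationary learning).** *Learning is stationary if the following hold.*

1. *The set $S\times A$ is finite, and $(z_t)$ is a Markov chain whose unique stationary distribution $\mu$ gives every cell positive mass.*
2. *We have $\alpha_t=\lambda_n$, where $n$ counts either all time steps or the visits to the current cell. The sequence $(\lambda_n)$ is deterministic, with $\sum\lambda_n=\infty$ and $\sum\lambda_n^2<\infty$.*
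3. *Either $(\lambda_n)$ is nonincreasing, or the chain observed at the counted steps is aperiodic (for each cell, if visits are counted).*

The appeal to Perron's theorem in [5] presupposes a finite ergodic chain. For such a chain, condition 3 is automatic when time steps are counted. When visits are counted it cannot be dropped, as Example 2 shows.

The limit asserted in equation (9) of [5] is the function $\hat Q$, constant on cells, that solves

$$\hat Q(c)=\sum_{z\in c}\mu(z\mid c)\,H\hat Q(z). \tag{8}$$

The right side is a $\gamma$-contraction, so there is exactly one solution.

**Lemma 2.** *Let $(X_n)$ be a finite Markov chain with matrix $P$ and unique stationary distribution $\nu$. Let $g$ have $\nu$-mean zero, and let $\lambda_n\ge0$ be deterministic with $\sum\lambda_n^2<\infty$. If the chain is aperiodic or $(\lambda_n)$ is nonincreasing, then $\sum_n\lambda_ng(X_n)$ converges almost surely.*

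*Proof.* Put $h_n=\sum_{k\ge0}\lambda_{n+k}P^kg$. We first check that this series converges and that $\sum_n\|h_n\|^2<\infty$. In the aperiodic case, both claims follow from $\sum_k\|P^kg\|<\infty$ and the triangle inequality in $\ell^2$. In the monotone case, write $g=\varphi-P\varphi$. This is possible because, by uniqueness of $\nu$, the range of $I-P$ consists of all functions of mean zero. Summation by parts then gives convergence and $\|h_n\|\le2\lambda_n\|\varphi\|$.

Since $h_n=\lambda_ng+Ph_{n+1}$,

$$\lambda_ng(X_n)=\big[h_n(X_n)-h_{n+1}(X_{n+1})\big]+\big[h_{n+1}(X_{n+1})-Ph_{n+1}(X_n)\big].$$

The first brackets telescope, and $\|h_n\|\to0$. The second brackets are martingale differences bounded by $2\|h_{n+1}\|$, so (M) applies. $\square$

We can now prove the main result.

**Theorem 2.** *Consider $Q$-learning (5)–(6) on an $\epsilon$-bounded aggregation.*

*(a) However the pairs are selected, $\limsup_t\|Q_t-Q^*\|\le D$ almost surely.*

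*(b) If learning is stationary, then $Q_t\to\hat Q$ almost surely, and $\|\hat Q-Q^*\|\le D$.*

*Proof.* For a fixed bounded $F$, the variables $\xi_t-(HF-F)(z_t)$ are bounded and have mean zero given everything that precedes the draw of $s_t'$. By (6) and (M), the series $\sum_t\alpha_t^c\xi_t$ therefore converges almost surely, provided that

$$\sum_t\alpha_t^c\,(HF-F)(z_t) \tag{9}$$

does.

(a) Take $F=Q^*$. Every term of (9) is zero. By (4), Lemma 1 applies with $\delta=\epsilon$.

(b) Take $F=\hat Q$ and $g=(H\hat Q-\hat Q)\mathbf 1_c$. By (8), $g$ has mean zero under both $\mu$ and $\mu(\cdot\mid c)$. The series (9) is $\sum_n\lambda_ng(X_n)$, where $X_n$ is the pair at the $n$-th counted step, so it converges by (C) and Lemma 2. Lemma 1 with $\delta=0$ gives $Q_t\to\hat Q$. The bound on $\hat Q$ now follows from (a). $\square$

*Remark 1.* With step size $1/n$ at the $n$-th visit to a cell, essentially the setting of [8], convergence needs neither (M) nor Lemma 2. In the proof of Lemma 1, let $-r_t$ instead be the mean of $\xi_k$ over the earlier visits to $c$. Then (7) holds with $r_t$ deleted from the bracket. For $F=\hat Q$, the ergodic theorem gives $r_t\to0$ along the learning trajectory, and the rest is unchanged.

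*Remark 2.* The bound on $\hat Q$ holds for any probability weights in (8), whether or not a policy produces them. The classical argument (cf. [18]) subtracts $Q^*=HQ^*$ from (8) and uses (4) to get $\|\hat Q-Q^*\|\le\gamma\|\hat Q-Q^*\|+2\epsilon$.

It remains to pass from values to policies.

**Theorem 3.** *Let $\pi$ be greedy for a function $Q$ with $\|Q-Q^*\|\le\kappa$. Then, for every state $s$,*

$$|Q(s,\pi(s))-V^*(s)|\le\kappa,\qquad 0\le V^*(s)-V^\pi(s)\le\frac{2\kappa}{1-\gamma}.$$

*In particular, a policy greedy for $\hat Q$ has estimated values within $2\epsilon/(1-\gamma)$ of optimal, and returns within $4\epsilon/(1-\gamma)^2$ of optimal.*

*Proof.* The first inequality is (1). It implies $V^*(s)-Q^*(s,\pi(s))\le2\kappa$. Also,

$$Q^*(s,\pi(s))-V^\pi(s)=\gamma\,\mathbb E\,[V^*(s')-V^\pi(s')],$$

where $s'$ is the successor of $(s,\pi(s))$. Adding these and using $V^\pi\le V^*$ gives $\|V^*-V^\pi\|\le2\kappa+\gamma\|V^*-V^\pi\|$. $\square$

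### 3.3 Application to SAGA

The SAGA algorithm of [5] creates centers during the run and updates every center near the current pair. Its cells, the $\epsilon$-neighbourhoods of the centers, may therefore overlap.

Lemma 1 does not need disjoint cells. It needs only that each entry is updated from pairs in its own cell, and that $Q_t(z)$ is the entry of some cell containing $z$. The martingale argument applies to the $k$-th center if its step sizes are taken to be zero until it is created.

Theorem 2(a) thus holds almost surely on the runs of SAGA that create finitely many centers, eventually cover all pairs, and satisfy (6) at each center.

## 4 Examples

The first example shows that both constants in Section 3 are best possible, and that the greedy policy's return need not be within $D$ of optimal.

**Example 1.** Fix $\epsilon>0$, $\gamma\in[0,1)$ and $0<\eta<2D$.

*The domain.* There are six positions $(\sigma,k)$, with $\sigma\in\{-1,+1\}$ and $k\in\{0,1,2\}$, and eight deterministic actions:

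- Two *moves* $a\in\{0,1\}$ lead from $(\sigma,k)$ to $(\sigma,0)$, with reward $\sigma k\epsilon-a\eta$.
- Six *jumps* lead from anywhere to a named position, with reward $-2D$.

To make the reward a function of the arrival state, let a state record both the position and the reward just received. Nothing else depends on this second coordinate.

*The knowledge.* Let $\Theta=[0,\infty]$. For two pairs with the same action, let $\theta$ be the absolute difference of their rewards. Otherwise let $\theta=\infty$. Put $\Delta R(d)=d$, $\beta(\infty)=\infty$, and $\beta(d)=0$ for finite $d$.

Condition (2) is immediate. For (3), note that a common action leads either to the same position or to the two positions $(\pm1,0)$, and these give equal rewards for every action. Hence $B(d)=d$.

*The aggregation.* Use one cell for each jump. Let the cell $c(\sigma,a)$ contain move $a$ at the three positions $(\sigma,k)$, with its center at $k=1$. Make one exception: transfer move $1$ at $(-1,0)$ to $c(+1,1)$. Its reward equals that of move $1$ at $(+1,0)$, so the aggregation is $\epsilon$-bounded.

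*The learning policy.* Choose actions independently of the state. Give the two jumps to $(\pm1,2)$ probability $\frac12-3p$ each, and the other six actions probability $p$ each, where $0<p<\frac16$. With $\lambda_n=1/n$, Theorem 2(b) applies.

As $p\to0$, the weights in $c(\sigma,a)$ concentrate on position $(\sigma,2)$. The weights within a jump cell are immaterial. The solution of (8) is continuous in the weights, since it is the fixed point of a $\gamma$-contraction that depends continuously on them. A strict preference between actions at the limiting weights therefore persists for small $p>0$.

*The greedy policy.* At the limiting weights, write $v_\sigma=V_{\hat Q}(\sigma,0)$. Then (8) reads

$$\hat Q(c(\sigma,a))=2\sigma\epsilon-a\eta+\gamma v_\sigma .$$

No reward exceeds $2\epsilon$, so $\hat Q\le D$. Together with $v_{+1}\ge2\epsilon+\gamma v_{+1}$, this gives $v_{+1}=D$. Now compare the actions at $(-1,0)$:

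- Move $1$ has value $2\epsilon-\eta+\gamma D=D-\eta>-D$. In particular, $v_{-1}>-D$.
- Move $0$ has value $-2\epsilon+\gamma v_{-1}$, which is less than $v_{-1}$ because $v_{-1}>-D$.
- Each jump has value at most $-2D+\gamma D<-D$.

For small $p>0$, move $1$ is therefore the only greedy action at $(-1,0)$. The greedy policy $\pi$ repeats it forever and earns $-\eta/(1-\gamma)$, whereas repeating move $0$ earns $0$. Thus

$$V^*(-1,0)-V^\pi(-1,0)\ge\frac{\eta}{1-\gamma}.$$

This loss exceeds $D$ as soon as $\eta>2\epsilon$. For instance, $\epsilon=1$, $\gamma=0.9$ and $\eta=39$ give a loss of at least $390$, while $D=20$.

Letting $\eta\uparrow2D$ shows that $4\epsilon/(1-\gamma)^2$ cannot be improved. Theorem 3 also forces $\|\hat Q-Q^*\|\ge\eta/2$ here, so the constant $D$ in Theorem 2 cannot be improved either.

The second example explains condition 3 of Definition 2.

**Example 2.** Take $\gamma=0$, one action and three states. State $1$ leads to $2$, state $2$ leads to $3$, and state $3$ leads to $1$ or $3$ with equal probability. Let $R(2)=0$ and $R(1)=R(3)=1$. The cells $\{1,2\}$ and $\{3\}$ form a $1$-bounded aggregation, with $\Theta$ a single point and $\Delta R=1$.

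The chain is irreducible and aperiodic, but its visits to the first cell alternate between states $1$ and $2$. Start at state $1$, count visits per cell, and take $\lambda_n=1/n$ for odd $n$ and $\lambda_n=0$ for even $n$. Then (6) holds, and the first cell has value $0$ from its first update onward. Equation (8) gives it the value $1/2$. Theorem 2(a) still applies, but the limit is not $\hat Q$.

## 5 Conclusions

The value guarantee of [5] and its convergence claim both follow from one comparison lemma. Choosing $Q^*$ as the reference gives the error bound $2\epsilon/(1-\gamma)$. Choosing $\hat Q$ gives convergence. Since the first application does not depend on the second, the error bound also covers adaptive exploration and online creation of centers, where convergence has not been established.

The argument is asymptotic and gives no bound on the number of episodes needed. Its constants are exact: under the hypotheses of [5], the worst-case error is $2\epsilon/(1-\gamma)$ for the learned values and $4\epsilon/(1-\gamma)^2$ for the return of the greedy policy.

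## References

1. D. Abel, D. E. Hershkowitz, and M. L. Littman. Near optimal behavior via approximate state abstraction. In *Proceedings of ICML*, 2016. arXiv:1701.04113.
2. D. Belomestny, A. Gasnikov, E. Gladin, A. Naumov, A. Rubtsov, Y. Sapronov, D. Tiapkin, and N. Yudin. Mathematical methods of reinforcement learning. arXiv:2607.06935, 2026.
3. D. P. Bertsekas and J. N. Tsitsiklis. *Neuro-Dynamic Programming*. Athena Scientific, 1996.
4. N. Ferns, P. Panangaden, and D. Precup. Metrics for finite Markov decision processes. In *Proceedings of UAI*, 2004. arXiv:1207.4114.
5. R. Goetschalckx, J. Ramon, H. Blockeel, and M. Bruynooghe. Using expert knowledge to construct state-action aggregations for reinforcement learning. Report CW 445, Department of Computer Science, K.U.Leuven, 2006.
6. M. I. Gordin. The central limit theorem for stationary processes. *Soviet Mathematics Doklady*, 10:1174–1176, 1969.
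7. T. Jaakkola, M. I. Jordan, and S. Singh. On the convergence of stochastic iterative dynamic programming algorithms. *Neural Computation*, 6:1185–1201, 1994.
8. A. D. Kara and S. Yüksel. Q-learning for stochastic control under general information structures and non-Markovian environments. arXiv:2311.00123, version of March 2024.
9. H. J. Kushner and G. G. Yin. *Stochastic Approximation and Recursive Algorithms and Applications*. Springer, second edition, 2003.
10. Y. Li and D. Bertsekas. An error bound for aggregation in approximate dynamic programming. arXiv:2507.01324, version of May 2026.
11. Y. Lin, G. Qu, L. Huang, and A. Wierman. Multi-agent reinforcement learning in stochastic networked systems. arXiv:2006.06555, 2020.
12. S. J. Majeed and M. Hutter. On Q-learning convergence for non-Markov decision processes. In *Proceedings of IJCAI*, pages 2546–2552, 2018.
13. M. T. Regehr and A. Ayoub. An elementary proof that Q-learning converges almost surely. arXiv:2108.02827, 2021.
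14. S. Singh, T. Jaakkola, and M. I. Jordan. Learning without state-estimation in partially observable Markovian decision processes. In *Proceedings of ICML*, 1994.
15. S. Singh and R. C. Yee. An upper bound on the loss from approximate optimal-value functions. *Machine Learning*, 16:227–233, 1994.
16. Cs. Szepesvári and M. L. Littman. A unified analysis of value-function-based reinforcement-learning algorithms. *Neural Computation*, 11(8), 1999.
17. J. N. Tsitsiklis. Asynchronous stochastic approximation and Q-learning. *Machine Learning*, 16:185–202, 1994.
18. J. N. Tsitsiklis and B. Van Roy. Feature-based methods for large scale dynamic programming. *Machine Learning*, 22:59–94, 1996.
19. B. Van Roy. Performance loss bounds for approximate value iteration with state aggregation. *Mathematics of Operations Research*, 31(2):234–244, 2006.
20. D. Williams. *Probability with Martingales*. Cambridge University Press, 1991.
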